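\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\algname}[1]{{\sf\footnotesize #1}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\finf}{f^{\inf}}
\newcommand{\LAM}{L_{\rm AM}}
\newcommand{\LQM}{L_{\rm QM}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
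\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\wrap}{\operatorname{wrap}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqnorm}[1]{\left\|#1\right\|^2}
\newcommand{\lin}[1]{\left\langle#1\right\rangle}

\title{\bf ModEF: Error Feedback without Local Smoothness,\\ and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algname{EF21} method of \citet{EF21} minimizes an average $f$ of $n$ smooth nonconvex functions while each node sends only the outputs of an $\alpha$-contractive compressor, such as Top-$k$. It reaches $\E\|\nabla f\|^2\le\varepsilon$ in $\cO(\LQM\Delta/(\alpha\varepsilon))$ rounds, where $\Delta$ is the initial gap and $\LQM$ is the quadratic mean of the local smoothness constants $L_i$. The quadratic mean was later replaced by the arithmetic mean. Both can exceed the smoothness constant $L$ of $f$ by an arbitrary factor. We determine the correct dependence on the $L_i$. We propose a method, \algname{ModEF}, which works with the same compressors and needs
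\[
\cO\left(\frac{L\Delta}{\varepsilon}\left(1+\frac{\ln(1+\sigma)}{\alpha}\right)\right)\ \text{rounds},\qquad\text{where}\qquad \sigma^2=\sum_{i=1}^n\min\left\{1,\frac{L_i}{nL}\right\}^2\le n .
\]
The bound stays finite even if the local functions are merely differentiable. We also prove a linear rate under the Polyak-{\L}ojasiewicz condition. We then show that the factor $\ln(1+\sigma)$ is optimal. In high dimension, if no node accounts for more than half of $\sigma^2$, every randomized interactive first-order protocol needs $\Omega(d\ln(1+\sigma)L\Delta/\varepsilon)$ bits per node. \algname{ModEF} attains this bound up to an absolute constant.
\end{abstract}

\tableofcontents

\section{Introduction}

Large models are usually trained by minimizing a {\bf nonconvex} loss whose data is {\bf distributed} over many machines. The links between the machines are slow, so the messages sent over them are {\bf compressed}. The standard formulation is
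\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\left[f(x):=\frac1n\sum_{i=1}^n f_i(x)\right],
\end{equation}
where only node $i$ has access to $f_i$, and $d\ge2$. In one {\em round}, every node sends one compressed vector to a master, and the master may reply with a broadcast. As in \citep{EF21}, broadcasts are free. Starting from $x^0$, we want a random point $\hat x$ with $\E\sqnorm{\nabla f(\hat x)}\le\varepsilon$. We write $\finf:=\inf f$ and $\Delta:=f(x^0)-\finf$.

Without compression, gradient descent needs $\cO(L\Delta/\varepsilon)$ rounds, where $L$ is the smoothness constant of $f$. It does not matter how $f$ is split among the nodes. With compression, the known guarantees depend on the smoothness constants $L_i$ of the pieces $f_i$ (see Table~\ref{tbl:known}). In this paper we find out {\em how much of this dependence is necessary}.

Section~\ref{sec:background} reviews earlier work and lists our contributions. Section~\ref{sec:results} develops the method and states the upper and lower bounds. Section~\ref{sec:relation} compares the method with \algname{EF21}. The main proofs are in the appendix.

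\section{Background and Motivation}\label{sec:background}

\subsection{Contractive compressors and \algname{EF21}}

For $0<\alpha<1$, let $\bB(\alpha)$ be the class of possibly randomized maps $\cC:\R^d\to\R^d$ with
\begin{equation}\label{eq:contractive}
\E\sqnorm{\cC(v)-v}\le(1-\alpha)\sqnorm{v}\qquad\text{for all }v\in\R^d .
\end{equation}
For instance, Top-$k$ belongs to $\bB(k/d)$. Except in Section~\ref{sec:dependent}, all nodes use the same $\cC\in\bB(\alpha)$, and every call uses fresh independent randomness. The second condition is vacuous for deterministic compressors. We put
\[
\ha:=\ln\frac1{1-\alpha}\ge\alpha,\qquad \LAM:=\frac1n\sum_{i=1}^nL_i,\qquad \LQM:=\Big(\frac1n\sum_{i=1}^nL_i^2\Big)^{1/2}.
\]

Error feedback goes back to \citet{Seide}. The variant \algname{EF21} \citep{EF21} iterates
\begin{equation}\label{eq:EF21}
x^{t+1}=x^t-\frac\gamma n\sum_{i=1}^ng_i^t,\qquad g_i^{t+1}=g_i^t+\cC\big(\nabla f_i(x^{t+1})-g_i^t\big).
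\end{equation}
Let $\theta:=1-\sqrt{1-\alpha}$ and $\xi:=\sqrt{1-\alpha}/\theta$, so that $\xi\approx2/\alpha$ for small $\alpha$. With the largest stepsize it allows, the main theorem of that paper says that a random one of the first $T$ iterates satisfies
\begin{equation}\label{eq:EF21rate}
\E\sqnorm{\nabla f(\hat x)}\le\frac{2(L+\xi\LQM)\Delta}{T}+\frac{1}{\theta T}\cdot\frac1n\sum_{i=1}^n\sqnorm{g_i^0-\nabla f_i(x^0)} .
\end{equation}

\subsection{Local smoothness: what is known, and what was left open}

The best published bound for \eqref{eq:EF21} in this setting is due to \citet{Reloaded}. They replace $\LQM$ in \eqref{eq:EF21rate} by $\LAM$, with a reweighted second term. Other work extends the mechanism to stochastic gradients, partial participation and further settings \citep{Bells,Momentum,EControl}. For strongly convex $f_i$ with common constants, \citet{Tight} found the exact worst-case rate of \algname{EF21}. They ask for lower bounds that hold for all methods and depend explicitly on the communication budget.

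Two other lines of work are relevant. First, \algname{NEOLITHIC} \citep{Huang,He} spends several rounds on each gradient. Doing the same inside \algname{EF21} and applying the result of \citet{Reloaded} gives the fourth row of Table~\ref{tbl:known} (see Section~\ref{sec:relation}), and we count that bound as known. Second, for independent {\em unbiased} compressors, \algname{MARINA} and \algname{DASHA} \citep{MARINA,DASHA} gain a factor $\sqrt n$ because the errors of different nodes cancel.

\begin{table}[t]
\caption{Number of rounds, in units of $\Delta/\varepsilon$ and up to constants, for $\alpha\le1/2$. Initialization terms are omitted. For an unbiased compressor with relative variance $\omega$ we set $\alpha=1/(1+\omega)$.}\label{tbl:known}
\centering\footnotesize
\begin{tabular}{lll}
\toprule
\bf Algorithm & \bf Rounds & \bf Key limitation\\
\midrule
\algname{EF21} \citep{EF21} & $\LQM/\alpha$ & linear in $\LQM$\\
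\algname{EF21} \citep{Reloaded} & $\LAM/\alpha$ & linear in $\LAM$\\
\algname{NEOLITHIC} \citep{He} & $\max_iL_i/\alpha$, times logarithms & extra factor $\ln(1/\varepsilon)$\\
\algname{EF21} with repeated compression & $L\ln(1+\LAM/L)/\alpha$ & unbounded in $\LAM$\\
\algname{DASHA} \citep{DASHA} & $L+\LQM/(\alpha\sqrt n)$ & unbiased only; linear in $\LQM$\\
\midrule
\algname{ModEF} (Theorem~\ref{thm:main}) & $L+L\ln(1+\sigma)/\alpha$, \ $\sigma\le\sqrt n$ & uses random rotations\\
\bottomrule
\end{tabular}
\end{table}

As for lower bounds, \citet{Huang} prove that $\Omega(L\Delta/(\alpha\varepsilon))$ rounds are needed when $L_i=L$ for all $i$. Their result concerns zero-respecting algorithms and a random sparsifier whose randomness is shared by all nodes. \citet{Tyurin} also treats zero-respecting algorithms and random sparsifiers, with costly broadcasts. Lower bounds on the number of bits are known for convex problems \citep{TL,VWW,KA}. None of these results shows that nonconvex problems get harder when the $L_i$ grow and $L$ stays fixed.

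\begin{quote}{\em
All earlier bounds in Table~\ref{tbl:known} tend to infinity with the local constants $L_i$, even when $f$ itself is unchanged. Is this unavoidable, and what is the optimal dependence on $L_1,\dots,L_n$?}
\end{quote}

\subsection{Summary of contributions}

The answer is governed by a single number $\sigma$. Define
\begin{equation}\label{eq:sigma}
\ell_i:=\frac{L_i}{nL},\qquad\sigma_i:=\min\{1,\ell_i\},\qquad\sigma:=\Big(\sum_{i=1}^n\sigma_i^2\Big)^{1/2},\qquad\Lambda:=1+\frac{\ln(1+\sigma)}{\ha}.
\end{equation}
Note that $\sigma\le\min\{\sqrt n,\ \LQM/(\sqrt nL)\}\le\LAM/L$.

\begin{itemize}
\item[] {\bf A. A faster rate under weaker assumptions.} For every $\cC\in\bB(\alpha)$, our method \algname{ModEF} satisfies \eqref{eq:EF21rate} with $L+\xi\LQM$ replaced by $\cO(L\Lambda)$, and with a second term that decays geometrically (Theorem~\ref{thm:main}). The case $L_i=\infty$ is allowed. To our knowledge, this is the first $\cO(1/T)$ rate for contractive compressors that needs neither smoothness nor similarity of the local functions.

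\item[] {\bf B. A linear rate.} Under the Polyak-{\L}ojasiewicz (P{\L}) condition, $\LAM$ enters only through an additive logarithm (Theorem~\ref{thm:PL}).

\item[] {\bf C. A matching lower bound.} If no node dominates $\sigma^2$, then in high dimension the problem requires $\Theta(d\ln(1+\sigma)L\Delta/\varepsilon)$ bits per node (Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}). The lower bound allows arbitrary encodings, randomization, interaction and local steps. It makes no span or zero-respecting assumption.
\end{itemize}

Our upper bounds are for a new method; we make no new claim about the iteration \eqref{eq:EF21} itself. The paper is theoretical. We have not optimized absolute constants, and we report no experiments.

\section{Main Results}\label{sec:results}

Suppose that the master knows $\nabla f(y)$ and wants to learn $\nabla f(x)$. Let $r=L\norm{x-y}$ and $a_i=(\nabla f_i(x)-\nabla f_i(y))/(nr)$. The master needs $\sum_ia_i$ up to a small constant error $\eta$, and smoothness gives two pieces of information:
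\begin{equation}\label{eq:promise}
\norm{a_i}\le\ell_i\quad\text{for all }i,\qquad\qquad\Big\|\sum_{i=1}^na_i\Big\|\le1 .
\end{equation}
We first solve this summation problem, and then build the method on top of it.

\subsection{Compressing a sum}

\paragraph{Naive idea: send every term.} Run the update of $g_i$ in \eqref{eq:EF21}, known as the Markov compressor, on a frozen input $v$, as \citet{Huang} do. That is, let $v^0=0$ and $v^{t+1}=v^t+\cC(v-v^t)$, and put $\cM_R(v):=v^R$. The master knows $\cM_R(v)$ after $R$ rounds, and \eqref{eq:contractive} gives
\begin{equation}\label{eq:markov}
\E\sqnorm{\cM_R(v)-v}\le e^{-\ha R}\sqnorm v .
\end{equation}
Sending each $a_i$ in this way takes about $\ln(\LAM/L)/\ha$ rounds. This is wasteful for two reasons. The errors of the nodes may all point the same way, and the second half of \eqref{eq:promise} is not used.

\paragraph{Better idea: make the errors cancel.} A random rotation removes the bias of a compressor up to a scalar factor; \citet{DRIVE} use this for sign compression. We make the factor the same for all inputs by sending only unit vectors. For $\norm v\le1$, choose $v^\perp\perp v$ with $\|v^\perp\|^2=1-\sqnorm v$. Let $O_+,O_-$ be uniformly random orthogonal matrices known to the node and the master, and define
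\begin{equation}\label{eq:U}
\cU_R(v):=\frac{O_+^\top\cM_R\big(O_+(v+v^\perp)\big)+O_-^\top\cM_R\big(O_-(v-v^\perp)\big)}{2\lambda_R},\qquad\lambda_R:=\E\lin{\cM_R(w),w}.
\end{equation}
Here $w$ is uniform on the unit sphere, so $\lambda_R$ is a constant determined by $\cC$ and $R$. The master knows $\cU_R(v)$ after $2R$ rounds, and $\E\,\cU_R(v)=v$ (Lemma~\ref{lem:unbiased}).

\paragraph{Main idea: send only residues.} The master needs only the sum, and it knows that the sum is small. So it suffices to learn the sum modulo a grid, and for this each node can reduce its own vector modulo the grid. The reduced vector is bounded however large $L_i$ is. This idea is due to \citet{KM} for binary sources and to \citet{KP} for Gaussian ones. \citet{Bonawitz} combine it with a random rotation for secure aggregation. \citet{Moniqua} and \citet{Davies} use modular codes under a different promise, namely that the vectors of different nodes are close.

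Fix an accuracy $0<\eta\le1$ and set
\begin{equation}\label{eq:params}
M:=\frac{15}\eta,\qquad H:=\frac M{\sqrt d},\qquad\beta_i:=\min\{\ell_i,M\},\qquad R(\eta):=\left\lceil\frac2\ha\ln\left(1+\frac{64\sigma^2}{\eta^2}\right)\right\rceil .
\end{equation}
Let $\wrap(\cdot)$ reduce each coordinate modulo $2H$ to the interval $[-H,H)$. Then $\norm{\wrap(v)}\le\min\{\norm v,M\}$. With one more uniformly random orthogonal matrix $O$, common to all nodes, define
\begin{equation}\label{eq:Sum}
\Sum_\eta(a_1,\dots,a_n):=O^\top\wrap\left(\sum_{i=1}^n\beta_i\,\cU_{R(\eta)}\left(\frac{\wrap(Oa_i)}{\beta_i}\right)\right).
\end{equation}
The master draws and broadcasts all rotations, independently for each use of $\Sum$ and of $\cU$. Under \eqref{eq:promise}, this estimator takes $2R(\eta)$ rounds and has mean squared error at most $\eta^2$ (Lemma~\ref{lem:sum}).

\subsection{The \algname{ModEF} method}

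If we applied \eqref{eq:Sum} to consecutive iterates, the errors would pile up. \algname{EF21} avoids this because every node knows its own share of the error. Here no node can tell whether the outer $\wrap$ in \eqref{eq:Sum} has chosen the wrong representative.

We therefore correct the errors on a fixed schedule. Every second step, the master re-estimates the change of the gradient over the last two steps; every fourth step, over the last four; and so on. Longer spans are estimated more accurately. They are exponentially rare and the price of accuracy is logarithmic, so the average cost per step stays $\cO(\Lambda)$. Binary trees of this kind come from private counting \citep{Dwork,Chan}, and \citet{Asi} use them for gradient differences.

For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $p(k):=k-2^{\nu(k)}$. Put
\begin{equation}\label{eq:eta}
j_0:=\max\{0,\lceil\log_2(1/\sigma)\rceil\},\qquad\eta_j:=\tfrac1{12}\,2^{-j-|j-j_0|/4}\qquad(j\ge0).
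\end{equation}
The method is Algorithm~\ref{alg:ModEF}. The nodes send nothing but outputs of $\cC$.

\begin{algorithm}[t]
\caption{\algname{ModEF} (Modular error feedback)}\label{alg:ModEF}
\begin{algorithmic}[1]
\State {\bf Input:} $x^0\in\R^d$; vectors $g_1^0,\dots,g_n^0$ known to the master (e.g., zero); integers $R_0\ge0$, $K\ge1$
\State Using $R_0$ rounds, set $\bar g_i=g_i^0+\cM_{R_0}(\nabla f_i(x^0)-g_i^0)$ and $g^0=\frac1n\sum_i\bar g_i$
\For{$k=1,\dots,K-1$}
\State Master broadcasts $x^k=x^{k-1}-\frac1{3L}g^{k-1}$; everyone computes $r_k=L\|x^k-x^{p(k)}\|$
\State Node $i$ forms $a_i=\big(\nabla f_i(x^k)-\nabla f_i(x^{p(k)})\big)/(nr_k)$, or $a_i=0$ if $r_k=0$
\State Using $2R(\eta_{\nu(k)})$ rounds, master obtains $g^k=g^{p(k)}+r_k\,\Sum_{\eta_{\nu(k)}}(a_1,\dots,a_n)$
\EndFor
\State {\bf Output:} $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$, and $\bar g_1,\dots,\bar g_n$
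\end{algorithmic}
\end{algorithm}

\subsection{Theory}

\begin{assumption}[Smoothness and lower boundedness]\label{as:main}
The gradient of $f$ is $L$-Lipschitz with $0<L<\infty$, and $\finf>-\infty$. Each $f_i$ is differentiable and its gradient is $L_i$-Lipschitz, where $0<L_i\le\infty$.
\end{assumption}

The value $L_i=\infty$ imposes no condition and gives $\sigma_i=1$. We may and do take $L\le\LAM$. The initial error is measured by
\begin{equation}\label{eq:G}
G^0:=\Big(\frac1n\sum_{i=1}^n\norm{g_i^0-\nabla f_i(x^0)}\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, under Assumption~\ref{as:main}, Algorithm~\ref{alg:ModEF} uses at most $R_0+C_0(K-1)\Lambda$ rounds and satisfies
\begin{equation}\label{eq:mainK}
\E\sqnorm{\nabla f(\hat x)}\le\frac{6L\Delta}K+2(1-\alpha)^{R_0}G^0 .
\end{equation}
In particular, for any integer $T\ge1$, the choice $R_0=\lceil T/2\rceil$ and $K=1+\lfloor T/(2C_0\Lambda)\rfloor$ uses at most $T$ rounds and gives
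\begin{equation}\label{eq:mainT}
\E\sqnorm{\nabla f(\hat x)}\le\frac{12C_0L\Delta}T\left(1+\frac{\ln(1+\sigma)}\ha\right)+2(1-\alpha)^{T/2}G^0 .
\end{equation}
\end{theorem}

Restarting the method gives a linear rate under the following condition.

\begin{assumption}[Polyak-{\L}ojasiewicz]\label{as:PL}
For some $0<\mu\le L$ and all $x$, we have $\sqnorm{\nabla f(x)}\ge2\mu(f(x)-\finf)$.
\end{assumption}

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:main} and~\ref{as:PL} hold with $\LAM<\infty$. Set $K=\lceil12L/\mu\rceil$ and $R_0=\lceil\ha^{-1}\ln(8+4K^2\LAM^2/L^2)\rceil$. Run Algorithm~\ref{alg:ModEF} $S$ times, using the output $(\hat x,\bar g_1,\dots,\bar g_n)$ of each run as the input of the next. Then the last output satisfies
\[
\E f(\hat x)-\finf\le2^{-S}\left(\Delta+\frac{G^0}L\right),
\]
and each run takes $\cO\big(\frac L\mu\Lambda+\frac1\ha\ln\frac{2\LAM}\mu\big)$ rounds.
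\end{theorem}

For comparison, the guarantee for \algname{EF21} halves every $\cO(\LAM/(\alpha\mu))$ rounds \citep{Reloaded}.

\subsection{Dealing with dependent compressors}\label{sec:dependent}

The analysis of \algname{EF21} also covers compressors that differ between nodes or share randomness. Ours does too, with the $\ell_1$ norm of $(\sigma_i)$ in place of the $\ell_2$ norm.

\begin{proposition}\label{prop:dependent}
Suppose only that each compressor call satisfies \eqref{eq:contractive} conditionally on everything that happened before its round. Replace $\cU_R$ by $\cM_R$ in \eqref{eq:Sum}, and replace $\sigma$ in $\Lambda$, \eqref{eq:params} and \eqref{eq:eta} by
\[
\bar\sigma:=2\sum_{i=1}^n\sigma_i\le2\min\{n,\LAM/L\}.
\]
Then Theorems~\ref{thm:main} and~\ref{thm:PL} hold with $\bar\sigma$ in place of $\sigma$.
\end{proposition}

\subsection{A matching lower bound}

We prove the lower bound in a model that counts bits and leaves their meaning unrestricted.

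\begin{definition}\label{def:protocol}
A {\em $B$-bit protocol} starts at $x^0=0$. All parties are given a common random seed and the vectors $\nabla f_1(0),\dots,\nabla f_n(0)$. In each of $B$ rounds, every node $i$ adaptively queries $(f_i,\nabla f_i)$ at points of its choice, and then announces one bit to all parties. Each node makes at most $e^{\sqrt d}$ queries in total. Finally, the master outputs $\hat x$. Every decision is an arbitrary measurable function of what the deciding party has seen.
\end{definition}

Every node can simulate the master, so free broadcasts add nothing to this model. A first-order method that runs for $T$ rounds with $b$-bit messages, and respects the query budget, is a $Tb$-bit protocol.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $n,L,L_1,\dots,L_n,\Delta,\varepsilon$ such that
\begin{equation}\label{eq:balanced}
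\max_i\sigma_i^2\le\sigma^2/2\qquad\text{and}\qquad0<\varepsilon\le c\min\{1,\sigma\}L\Delta .
\end{equation}
For all sufficiently large $d$ and every $B$-bit protocol with
\[
B\le c\,d\,\ln(1+\sigma)\frac{L\Delta}\varepsilon,
\]
there are functions satisfying Assumption~\ref{as:main} and $f(0)-\finf\le\Delta$ on which $\E\sqnorm{\nabla f(\hat x)}>\varepsilon$.
\end{theorem}

The first condition in \eqref{eq:balanced} holds whenever $\sigma^2\ge2$, and whenever $n\ge2$ and the $L_i$ are equal. Some condition of this kind is needed, since a node that holds all of $f$ can solve the problem alone.

\begin{corollary}\label{cor:optimal}
Assume \eqref{eq:balanced}.
\begin{enumerate}
\item[i)] Fix $\alpha\le1/4$. For all large $d$ there is a deterministic $\cC\in\bB(\alpha)$ for which $\Omega\big(\frac{L\Delta}\varepsilon\cdot\frac{\ln(1+\sigma)}\alpha\big)$ rounds are necessary. This holds for all methods that respect the query budget and whose messages are $\cC(v)$ with $v=0$ or $|\log_2\norm v|\le2^{\alpha d}$.
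\item[ii)] For all large $d$, the smallest $B$ for which some $B$-bit protocol guarantees $\E\sqnorm{\nabla f(\hat x)}\le\varepsilon$ is $\Theta(d\ln(1+\sigma)L\Delta/\varepsilon)$. This order is attained by \algname{ModEF}.
\end{enumerate}
\end{corollary}

The restriction in i) stops a node from hiding an unlimited number of bits in the magnitude of a message. Part i) matches the compression term in \eqref{eq:mainT}. The remaining term, $L\Delta/T$, is the rate of uncompressed gradient descent.

\section{Relationship between \algname{\normalsize EF21} and \algname{\normalsize ModEF}}\label{sec:relation}

Line 2 of Algorithm~\ref{alg:ModEF} is \algname{EF21} with stepsize zero. After that, the two methods pay for compression differently. \algname{EF21} shortens its step to $1/(L+\xi\LAM)$, while \algname{ModEF} keeps the step $1/(3L)$ and spends $\cO(\Lambda)$ rounds per step on average. Up to an absolute constant, the second guarantee is never worse.

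\begin{proposition}\label{prop:compare}
For all $0<\alpha<1$ we have $L\Lambda\le\frac32(L+\xi\LAM)$ and $2(1-\alpha)^{T/2}\le1/(\theta T)$. Moreover, $G^0$ is at most the initial error used by \citet{EF21} or by \citet{Reloaded}.
\end{proposition}

\begin{proof}
We have $\ha=2\ln(1+1/\xi)$. By monotonicity and Bernoulli's inequality, $\ln(1+\sigma)\le\max\{1,\sigma\xi\}\ln(1+1/\xi)$. Since $L\sigma\le\LAM$, the first claim follows. The second holds because $(1-\alpha)^{T/2}=(1-\theta)^T\le1/(e\theta T)$. Both earlier initial errors have the form $n^{-2}\sum_i\|g_i^0-\nabla f_i(x^0)\|^2/w_i$ for a probability vector $w$, and this is at least $G^0$ by Cauchy-Schwarz.
\end{proof}

A stronger competitor is \algname{EF21} run with the compressor $\cM_R$, where $R=\lceil\frac2\ha\ln(1+\LAM/L)\rceil$. By \eqref{eq:markov}, this compressor has $\xi\le L/\LAM$, which gives the fourth row of Table~\ref{tbl:known}. Table~\ref{tbl:regimes} shows that our gain over this competitor is also unbounded.

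\begin{table}[h]
\caption{Rounds in units of $L\Delta/\varepsilon$, for $n\ge2$, $\alpha\le1/2$ and $L_i=\kappa L$ for all $i$.}\label{tbl:regimes}
\centering
\begin{tabular}{cccc}
\toprule
 & \algname{EF21} & \algname{EF21} with $\cM_R$ & \algname{ModEF}\\
\midrule
$1\le\kappa\le\sqrt n$ & $\kappa/\alpha$ & $\ln(1+\kappa)/\alpha$ & $1+\kappa/(\alpha\sqrt n)$\\
$\sqrt n\le\kappa\le n$ & $\kappa/\alpha$ & $\ln(1+\kappa)/\alpha$ & $\ln(1+\kappa/\sqrt n)/\alpha$\\
$n\le\kappa\le\infty$ & $\kappa/\alpha$ & $\ln(1+\kappa)/\alpha$ & $\ln(n)/\alpha$\\
\bottomrule
\end{tabular}
\end{table}

The gain in the first two rows comes from cancellation of independent errors, as in \algname{MARINA} and \algname{DASHA}; the operator \eqref{eq:U} makes this available for every contractive compressor. The last row needs the modular reduction and the dyadic schedule. By Corollary~\ref{cor:optimal}, the compression term is optimal in all three rows.

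\appendix
\part*{Appendix}

Throughout, $\cO(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

\section{Four Lemmas Needed for the Upper Bounds}

\subsection{Removing the bias}

\begin{lemma}\label{lem:unbiased}
Let $R\ge1$ and $\norm v\le1$. Then $\lambda_R>0$, $\E\,\cU_R(v)=v$ and $\E\sqnorm{\cU_R(v)-v}\le1/(e^{\ha R}-1)$.
\end{lemma}

\begin{proof}
Let $q=e^{-\ha R}$. Fix a unit vector $u$, and let $X=O^\top\cM_R(Ou)$ with $O$ uniformly random. The orthogonal matrix $Q=2uu^\top-I$ fixes $u$, and $OQ$ has the same law as $O$. Hence $Q\,\E X=\E X$, so $\E X$ is a multiple of $u$. As $Ou$ is uniform on the sphere, the multiple is $\E\lin{X,u}=\lambda_R$.

By \eqref{eq:markov}, $\E\sqnorm X-2\lambda_R+1\le q$. Thus $\lambda_R>0$ and
\[
\E\sqnorm X\le2\lambda_R-(1-q)\le\frac{\lambda_R^2}{1-q}.
\]
It follows that $\E\sqnorm{X/\lambda_R-u}\le\frac1{1-q}-1=1/(e^{\ha R}-1)$. Apply this to the unit vectors $v\pm v^\perp$, average, and use convexity of the squared norm.
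\end{proof}

\subsection{Error of the modular sum}

\begin{lemma}\label{lem:sum}
If \eqref{eq:promise} holds and $0<\eta\le1$, then $\E\sqnorm{\Sum_\eta(a_1,\dots,a_n)-\sum_ia_i}\le\eta^2$. The same holds for the variant in Proposition~\ref{prop:dependent}.
\end{lemma}

\begin{proof}
Write $R=R(\eta)$, $y=O\sum_ia_i$, $b_i=\wrap(Oa_i)$ and $\zeta=\sum_i\big(\beta_i\cU_R(b_i/\beta_i)-b_i\big)$. Note that $\norm{b_i}\le\beta_i$. Since $\sum_ib_i\equiv y$ modulo $2H$ in each coordinate, the error has norm $\norm{\wrap(y+\zeta)-y}$.

Consider coordinate $j$, whose error is always at most $H+|y_j|$. There are three cases.
\begin{itemize}
\item If $|y_j|\le H/2$ and $|\zeta_j|<H/2$, nothing is wrapped and the error is $|\zeta_j|$.
\item If $|y_j|\le H/2\le|\zeta_j|$, the error is at most $3H/2\le3|\zeta_j|$.
\item If $|y_j|>H/2$, the error is at most $3|y_j|\le6y_j^2/H$.
\end{itemize}
The vector $y$ is uniform on a sphere of radius at most one, so $\E\sum_jy_j^4\le3/(d+2)$. Therefore
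\begin{equation}\label{eq:wraperr}
\E\sqnorm{\wrap(y+\zeta)-y}\le9\,\E\sqnorm\zeta+\frac{108}{M^2}\le9\,\E\sqnorm\zeta+\frac{\eta^2}2 .
\end{equation}
It remains to show that $\E\sqnorm\zeta\le\eta^2/18$. By \eqref{eq:params},
\begin{equation}\label{eq:Rbig}
e^{\ha R}-1\ge\frac{128\sigma^2}{\eta^2}+\frac{4096\sigma^4}{\eta^4}\ge\frac{18}{\eta^2}\left(\sigma^2+M^2\sigma^4\right).
\end{equation}
Let $n_1$ be the number of nodes with $\ell_i>1$. It is an integer with $n_1\le\sigma^2$, so $n_1\le n_1^2\le\sigma^4$, and $\sum_i\beta_i^2\le\sigma^2+M^2\sigma^4$. Given $O$, the terms of $\zeta$ are independent and centered. Lemma~\ref{lem:unbiased} and \eqref{eq:Rbig} now give $\E\sqnorm\zeta\le\sum_i\beta_i^2/(e^{\ha R}-1)\le\eta^2/18$.

For the variant, \eqref{eq:wraperr} is unchanged and \eqref{eq:Rbig} holds with $\bar\sigma$. Minkowski's inequality and \eqref{eq:markov} give $\E\sqnorm\zeta\le e^{-\ha R}(\sum_i\beta_i)^2$. Now $n_1\le n_1^2\le\bar\sigma^2/4$, so $(\sum_i\beta_i)^2\le(\bar\sigma/2+Mn_1)^2\le\bar\sigma^2+M^2\bar\sigma^4$. We conclude as before.
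\end{proof}

\subsection{Cost of the schedule}

\begin{lemma}\label{lem:schedule}
For every $\sigma>0$ we have $\sum_{j\ge0}2^j\eta_j\le1$ and $\sum_{k=1}^{K-1}2R(\eta_{\nu(k)})\le C_0(K-1)\Lambda$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$. At most $(K-1)2^{-j}$ of the indices $1\le k\le K-1$ have $\nu(k)=j$. So the number of rounds is at most $(K-1)(2+4\Sigma/\ha)$, where
\[
\Sigma:=\sum_{j\ge0}2^{-j}\ln\left(1+96^2\sigma^24^j2^{|j-j_0|/2}\right).
\]
We show that $\Sigma=\cO(\ln(1+\sigma))$. If $\sigma\ge1$, then $j_0=0$ and the $j$th logarithm is $\cO(\ln(1+\sigma)+j)$, which suffices. If $\sigma<1$, then $1\le2^{j_0}\sigma<2$. With $l=j-j_0$, the $j$th term is at most
\[
\sigma2^{-l}\ln\left(1+192^24^l2^{|l|/2}\right).
\]
This is $\cO(\sigma2^{-l}(1+l))$ for $l\ge0$. For $l<0$ it is $\cO(\sigma2^{-|l|/2})$, because $\ln(1+t)\le t$. Hence $\Sigma=\cO(\sigma)=\cO(\ln(1+\sigma))$.
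\end{proof}

\subsection{A descent lemma}

\begin{lemma}[\citealp{PAGE}]\label{lem:descent}
If $\nabla f$ is $L$-Lipschitz, $\gamma>0$, $g\in\R^d$ and $x^+=x-\gamma g$, then
\[
f(x^+)\le f(x)-\frac\gamma2\sqnorm{\nabla f(x)}-\left(\frac1{2\gamma}-\frac L2\right)\sqnorm{x^+-x}+\frac\gamma2\sqnorm{g-\nabla f(x)} .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The number of rounds is bounded in Lemma~\ref{lem:schedule}. Put $x^K:=x^{K-1}-\frac1{3L}g^{K-1}$ and
\[
q:=(1-\alpha)^{R_0},\qquad e^k:=g^k-\nabla f(x^k),\qquad D:=\sum_{k=0}^{K-1}\E\|x^{k+1}-x^k\|^2 .
\]
The output of $\Sum_\eta$ is bounded, so all second moments below are finite.

{\bf STEP 1 (gradient errors).} By Minkowski's inequality and \eqref{eq:markov},
\begin{equation}\label{eq:warm}
\E\|e^0\|^2\le\E\Big(\frac1n\sum_{i=1}^n\norm{\bar g_i-\nabla f_i(x^0)}\Big)^2\le qG^0 .
\end{equation}
For $k\ge1$ let $z^k:=e^k-e^{p(k)}$. This is $r_k$ times the error of the $k$th call of $\Sum$, whose inputs satisfy \eqref{eq:promise}. We apply Lemma~\ref{lem:sum} conditionally on the past, and then Cauchy-Schwarz. With $j=\nu(k)$, this gives
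\begin{equation}\label{eq:zk}
\E\|z^k\|^2\le\eta_j^2L^2\,\E\|x^k-x^{p(k)}\|^2\le2^j\eta_j^2L^2\sum_{t=k-2^j}^{k-1}\E\|x^{t+1}-x^t\|^2 .
\end{equation}
The map $p$ deletes the lowest nonzero binary digit. Hence $e^k=e^0+\sum_{j\ge0}z^{k,j}$, where $z^{k,j}:=z^{2^j\lfloor k/2^j\rfloor}$ if $\lfloor k/2^j\rfloor$ is odd, and $z^{k,j}:=0$ otherwise.

Fix $j$. Each $z^l$ with $\nu(l)=j$ occurs as $z^{k,j}$ for at most $2^j$ values of $k$. The ranges of summation in \eqref{eq:zk} are disjoint for different such $l$. So $\sum_{k<K}\E\|z^{k,j}\|^2\le4^j\eta_j^2L^2D$. By Minkowski's inequality, \eqref{eq:warm} and Lemma~\ref{lem:schedule},
\begin{equation}\label{eq:errors}
\sum_{k=0}^{K-1}\E\|e^k\|^2\le\Big(\sqrt{KqG^0}+L\sqrt D\sum_{j\ge0}2^j\eta_j\Big)^2\le2KqG^0+2L^2D .
\end{equation}

{\bf STEP 2 (descent).} Apply Lemma~\ref{lem:descent} with $\gamma=1/(3L)$, sum over $k$, and multiply by $6L$:
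\begin{equation}\label{eq:descentsum}
\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|^2+6L^2D\le6L\Delta+\sum_{k=0}^{K-1}\E\|e^k\|^2 .
\end{equation}

{\bf COMBINING THE STEPS.} Substituting \eqref{eq:errors} into \eqref{eq:descentsum} gives
\begin{equation}\label{eq:key}
K\,\E\sqnorm{\nabla f(\hat x)}+4L^2D\le6L\Delta+2KqG^0,
\end{equation}
which implies \eqref{eq:mainK}. For the stated $R_0$ and $K$, the number of rounds is an integer not exceeding $\lceil T/2\rceil+T/2$, so it is at most $T$. Since $K\ge T/(2C_0\Lambda)$, we obtain \eqref{eq:mainT}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:PL} and Proposition~\ref{prop:dependent}}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Condition on the input of one run. Let $\Delta$ and $G$ be the function gap and the error \eqref{eq:G} of this input, and let $\Delta^+$ and $G^+$ be those of the output. With $q=(1-\alpha)^{R_0}$, define
\[
\Psi:=\Delta+\frac{Kq}{3L}G,\qquad\Psi^+:=\Delta^++\frac{Kq}{3L}G^+ .
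\]
The right-hand side of \eqref{eq:key} equals $6L\Psi$. By Assumption~\ref{as:PL}, $\E\Delta^+\le3L\Psi/(\mu K)\le\Psi/4$. Also $\E\|\hat x-x^0\|^2\le KD\le3K\Psi/(2L)$. By the triangle inequality and \eqref{eq:warm},
\[
\E G^+\le2qG+2\LAM^2\,\E\|\hat x-x^0\|^2\le2qG+\frac{3K\LAM^2}L\Psi .
\]
Hence $\frac{Kq}{3L}\E G^+\le q(2+K^2\LAM^2/L^2)\Psi\le\Psi/4$, by the choice of $R_0$. So $\E\Psi^+\le\Psi/2$.

Since $L\le\LAM$, we have $Kq\le1$, so the initial value of $\Psi$ is at most $\Delta+G^0/L$. Iterating proves the rate. The bound on the rounds follows from Theorem~\ref{thm:main} and $K\le13L/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dependent}]
The two proofs above use the compressors only through \eqref{eq:markov} and Lemma~\ref{lem:sum}, and both remain valid. Lemma~\ref{lem:schedule} applies with $\bar\sigma$ in place of $\sigma$.
\end{proof}

\section{Three Lemmas Needed for the Lower Bound}

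The first two lemmas show that approximating one sum of vectors costs $\Omega(d\ln\sigma)$ bits per node. The third builds a function whose stationary points can be found only by approximating many such sums in turn. In this section $0<\sigma_i\le1$, $\sigma^2=\sum_i\sigma_i^2\ge2$, and
\[
\delta:=e^{-8}.
\]

\subsection{An entropy inequality for dependent summands}

We write $h$ for differential entropy in nats. The total correlation $\TC(X):=\sum_ih(X_i)-h(X)$ of $X=(X_1,\dots,X_k)$ is the Kullback-Leibler divergence of its law from the product of its marginals.

We use the sharp Young inequality \citep{Beckner,BL} in the following form. If $p_1,\dots,p_k\in(0,1)$ sum to one, then functions $\varphi_i$ on $\R^m$ satisfy
\begin{equation}\label{eq:young}
\norm{\varphi_1*\dots*\varphi_k}_\infty\le\prod_{i=1}^k\left(\frac{p_i^{p_i}}{(1-p_i)^{1-p_i}}\right)^{m/2}\norm{\varphi_i}_{1/(1-p_i)} .
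\end{equation}
The next lemma follows from it by a standard duality argument \citep{CC}.

\begin{lemma}\label{lem:young}
Let $X=(X_1,\dots,X_k)$, with $X_i\in\R^m$, be such that $X$, each $X_i$ and $\sum_iX_i$ have finite entropy. For positive $p_i$ summing to one,
\[
\sum_ip_i\left(h(X_i)-\frac m2\ln p_i\right)\le h\Big(\sum_iX_i\Big)+\TC(X)+\frac m2 .
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Otherwise let $\pi_i$ be the density of $X_i$, let $\pi_0$ be the density of the sum, and put $\Phi(x)=\pi_0(\sum_ix_i)\prod_i\pi_i(x_i)^{1-p_i}$. Apply \eqref{eq:young} with $\varphi_i=\pi_i^{1-p_i}$. Since $(1-p)^{-(1-p)}\le e^p$, we get $\int\Phi\le\prod_i(ep_i)^{mp_i/2}$. By Gibbs' inequality,
\[
h(X)\le-\E\ln\Phi(X)+\ln\int\Phi\le h\Big(\sum_iX_i\Big)+\sum_i(1-p_i)h(X_i)+\frac m2\sum_ip_i\ln(ep_i).
\]
Rearranging gives the claim.
\end{proof}

\subsection{The cost of one sum}

Let $P$ be the Gaussian law of $s=(s_1,\dots,s_n)\in(\R^m)^n$ with density proportional to
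\begin{equation}\label{eq:P}
\exp\Big(-\sum_{i=1}^n\frac{\sqnorm{s_i}}{2\sigma_i^2}-\frac{\sqnorm u}2\Big),\qquad u:=\sum_{i=1}^ns_i .
\end{equation}
The $m$ coordinates are independent, each with precision matrix $\mathrm{diag}(\sigma_i^{-2})+\mathbf 1\mathbf 1^\top$. Hence, per coordinate:
\begin{itemize}
\item $s_i$ has variance at most $\sigma_i^2$;
\item given the other vectors $s_{-i}$, it has variance $\sigma_i^2/(1+\sigma_i^2)\ge\sigma_i^2/2$;
\item $u$ has variance $\sigma^2/(1+\sigma^2)\in[2/3,1)$.
\end{itemize}

\citet{Wagner} proved a converse for a problem of this type with two non-interacting encoders. We need many nodes, interaction, and an exponentially small success probability. The idea of the proof is that a successful protocol must reveal $\Omega(m)$ nats about a typical $s_i$ at each of $\Omega(\ln\sigma)$ different scales.

\begin{lemma}\label{lem:onesum}
Let $s\sim P$ and let node $i$ hold $s_i$. Consider a deterministic protocol with $B\le\frac m{17}\ln\sigma^2$ rounds, in each of which every node announces one bit, and let $\Pi$ be its transcript. For every node $i_0$ and every function $\hat u=\hat u(\Pi,s_{i_0})$,
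\[
P\left(\norm{\hat u-u}\le\delta\sqrt m\right)\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Suppose that the event has probability above $e^{-m}$, and let $P'$ be $P$ conditioned on it. Then $dP'/dP\le e^m$ and $\KL(P'\|P)\le m$. Expectations, entropies and mutual informations are taken under $P'$ unless marked otherwise.

Let $J$ be the largest integer with $\delta^{-2(J-1)}\le\sigma^2-1$. Then $J\ge1$ and $\sigma^2<1+e^{16J}<e^{17J}$. So it suffices to show that $B\ge mJ$, which contradicts the assumption on $B$.

Let $Z_{i,l}$ be standard Gaussian vectors, independent of each other and of $s$, under both $P$ and $P'$. Define $Y_{i,l}:=s_i+\sigma_i\delta^lZ_{i,l}$ for $0\le l\le J$, and
\begin{equation}\label{eq:Dil}
D_{i,l}:=I(s_i;Y_{i,l+1}\mid Y_{i,l},\Pi,s_{-i})=h(Y_{i,l+1}\mid Y_{i,l},\Pi,s_{-i})-\frac m2\ln\big(2\pi e\,\sigma_i^2\delta^{2l+2}\big).
\end{equation}

{\bf STEP 1 (few bits leave much uncertainty).} We claim that for every $i$,
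\begin{equation}\label{eq:step1}
B\ge8mJ-3m-\sum_{l=0}^{J-1}D_{i,l}.
\end{equation}
Under $P$, the density of $s_i$ given $s_{-i}$ is at most $(\pi\sigma_i^2)^{-m/2}$. The corresponding conditional divergence of $P'$ from $P$ is at most $m$, by the chain rule. So $h(s_i\mid s_{-i})\ge\frac m2\ln(\pi\sigma_i^2)-m$. Given $s_{-i}$, the transcript is determined by the $B$ bits of node $i$, so conditioning on $\Pi$ lowers this entropy by at most $B\ln2$. Adding independent noise does not lower entropy. Therefore
\begin{align*}
I(s_i;Y_{i,J}\mid\Pi,s_{-i})&\ge\frac m2\ln(\pi\sigma_i^2)-m-B-\frac m2\ln(2\pi e\,\sigma_i^2\delta^{2J})\\
&\ge8mJ-2m-B .
\end{align*}
At the coarsest scale, Jensen's inequality gives
\[
\frac{\E\sqnorm{s_i}}{4\sigma_i^2}\le\ln\left(e^m\,\E_Pe^{\sqnorm{s_i}/(4\sigma_i^2)}\right)\le m+\frac m2\ln2 .
\]
So $\E\sqnorm{s_i}\le6m\sigma_i^2$. Since Gaussians maximize entropy for a given second moment, $I(s_i;Y_{i,0}\mid\Pi,s_{-i})\le\frac m2\ln7\le m$. Finally, the chain rule gives
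\[
I(s_i;Y_{i,l+1}\mid\Pi,s_{-i})\le I(s_i;Y_{i,l}\mid\Pi,s_{-i})+D_{i,l}.
\]
Summing over $l$ proves \eqref{eq:step1}.

{\bf STEP 2 (groups of nodes are nearly independent).} Fix $0\le l<J$. For a set $A$ of nodes, call $\sigma_A^2:=\sum_{i\in A}\sigma_i^2$ its weight. Each node has weight at most $1\le\delta^{-2l}$, and the nodes other than $i_0$ have total weight at least $\sigma^2-1\ge\delta^{-2l}$. So these nodes can be partitioned into groups $A$ with
\begin{equation}\label{eq:groups}
1\le\delta^{2l}\sigma_A^2\le3 .
\end{equation}
Indeed, close a group as soon as its weight reaches $\delta^{-2l}$, and add the leftover nodes to the last group.

Fix a group $A$ and let $W:=(\Pi,(s_i)_{i\notin A},(Y_{i,l})_{i\in A})$. Let $\pi_W$ and $\nu_W$ be the laws of $s_A=(s_i)_{i\in A}$ given $W$, under $P$ and $P'$ respectively. The inputs that produce a given transcript form a product set. Hence $\pi_W$ has a density of the form
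\[
\mathrm{const}\cdot e^{-\sqnorm u/2}\prod_{i\in A}\phi_i(s_i),
\]
where each $\phi_i$ is a Gaussian function times an indicator. The law $\nu_W$ is $\pi_W$ conditioned on an event, so it and its marginals have finite entropies and moments.

Let $\nu_W^\otimes$ be the product of the marginals of $\nu_W$. Each $\ln\phi_i$ has the same mean under $\nu_W$ and $\nu_W^\otimes$. Therefore
\[
0\le\KL(\nu_W^\otimes\|\pi_W)=\KL(\nu_W\|\pi_W)-\TC(\nu_W)+\frac12\left(\E_{\nu_W^\otimes}\sqnorm u-\E_{\nu_W}\sqnorm u\right).
\]
The vector $u$ also has the same mean under both laws. So the last bracket is at most
\[
\operatorname{tr}\operatorname{Cov}_{\nu_W^\otimes}(u)=\sum_{i\in A}\operatorname{tr}\operatorname{Cov}_{\nu_W}(s_i)\le\sum_{i\in A}\E_{\nu_W}\sqnorm{s_i-Y_{i,l}} .
\]
Now average over $W$. The chain rule gives $\E\,\KL(\nu_W\|\pi_W)\le m$, and so by \eqref{eq:groups},
\begin{equation}\label{eq:TC}
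\E\,\TC(\nu_W)\le m+\frac m2\delta^{2l}\sigma_A^2\le\frac52m .
\end{equation}

{\bf STEP 3 (success leaves little uncertainty at each scale).} Let $X_i:=Y_{i,l+1}$ for $i\in A$. These vectors arise from $s_A$ by adding independent noises. By data processing, their total correlation given $W$ is also at most $\frac52m$ on average.

Since $i_0\notin A$, the vector $\hat u-\sum_{i\notin A}s_i$ is a function of $W$. Under $P'$, its mean squared distance from $\sum_{i\in A}X_i$ is at most $m\delta^2+m\delta^{2l+2}\sigma_A^2$. By \eqref{eq:groups}, this is at most $2m\delta^{2l+2}\sigma_A^2$. Hence
\[
h\Big(\sum_{i\in A}X_i\Bigm|W\Big)\le\frac m2\ln\big(4\pi e\,\sigma_A^2\delta^{2l+2}\big).
\]
Apply Lemma~\ref{lem:young} given $W$, with $p_i=\sigma_i^2/\sigma_A^2$, and average. This gives
\[
\sum_{i\in A}p_i\left(h(X_i\mid W)-\frac m2\ln\big(2\pi e\,\sigma_i^2\delta^{2l+2}\big)\right)\le\frac m2\ln2+\frac52m+\frac m2\le4m .
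\]
For $j\ne i$, the vector $Y_{j,l}$ is a function of $s_{-i}$ and independent noise. So
\[
h(X_i\mid Y_{i,l},\Pi,s_{-i})=h(X_i\mid W,s_{-i})\le h(X_i\mid W).
\]
By \eqref{eq:Dil}, we get $\sum_{i\in A}\sigma_i^2D_{i,l}\le4m\sigma_A^2$. Summing over the groups,
\begin{equation}\label{eq:step3}
\sum_{i\ne i_0}\sigma_i^2D_{i,l}\le4m\sum_{i\ne i_0}\sigma_i^2\qquad(0\le l<J).
\end{equation}

{\bf COMBINING THE STEPS.} Average \eqref{eq:step1} over $i\ne i_0$ with weights proportional to $\sigma_i^2$, and use \eqref{eq:step3}. We obtain $B\ge4mJ-3m\ge mJ$.
\end{proof}

\subsection{A hard function}\label{sec:hard}

Like \citet{Carmon}, we use a chain of $N$ hidden stages. \citet{Peng} charge deterministic zeroth-order methods $\Omega(d)$ queries per stage of such a chain. To charge randomized protocols for bits, we let all stages share one large block $z$ of variables. At stage $k$, the block $z$ is pulled towards a target $u_k$, which is a sum of shares held by the nodes. Only when $z$ is within distance $\delta$ of $u_k$ does the gradient reveal a key $w_k$. Moving a small block $y_k$ to $w_k$ then switches the target to $u_{k+1}$.

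\paragraph{Data.} Let $x=(z,y_1,\dots,y_N)\in\R^m\times(\R^{m'})^N$. Stage $k$ consists of a unit vector $w_k\in\R^{m'}$ and shares $v_{1,k},\dots,v_{n,k}\in\R^m$. Put $u_k=\sum_iv_{i,k}$, $V_i=[v_{i,1},\dots,v_{i,N}]$ and $U=\sum_iV_i$. We call the data {\em regular} if, with operator norms for matrices,
\begin{equation}\label{eq:regular}
\norm{V_i}\le2\sigma_i,\qquad\norm U\le\tfrac32,\qquad\norm{u_k}\ge\tfrac12,\qquad\norm{u_j-u_k}\ge\tfrac12\quad(j\ne k).
\end{equation}

\paragraph{Building blocks.} Fix three $C^\infty$ functions on $[0,\infty)$:
\begin{itemize}
\item $\psi$ takes values in $[0,1]$, equals $1$ on $[0,\frac12]$, and equals $0$ on $[1,\infty)$;
\item $\vartheta$ is nonincreasing, is constant near $0$, has slope $-1$ on $[\frac18,\frac14]$, and equals $0$ on $[\frac12,\infty)$;
\item $\varrho$ satisfies $\varrho(t)=t$ on $[0,2]$ and $0\le\varrho'\le1$, and is constant on $[3,\infty)$.
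\end{itemize}
On any Euclidean space let $\rho(v)=\varrho(\norm v)v/\norm v$, with $\rho(0)=0$. This map is the identity on the ball of radius $2$. It satisfies $\norm\rho\le3$, $\norm{\mathrm D\rho}\le1$ and $\|\mathrm D^2\rho\|=\cO(1)$ in every dimension.

Set $b_0=1$ and $b_{N+1}=0$, and for $1\le k\le N$ define
\[
b_k=\psi(4\norm{y_k-w_k}),\quad\chi_k=\psi(\norm{z-u_k}/\delta),\quad t_k=b_{k+1}+(1-b_{k+1})\chi_k,\quad a_k=b_{k-1}-b_k .
\]
Let $a=(a_1,\dots,a_N)$. For absolute constants $0<c_1\le1$ and $C_1\ge1$ chosen below, let
\begin{align*}
F_0(x)&=\frac12\sqnorm z+c_1\sum_{k=1}^N\Big(\frac12\sqnorm{y_k}-t_k\lin{w_k,\rho(y_k)}\Big)-C_1\sum_{k=1}^N\vartheta(\norm{y_k-w_k}),\\
F_i(x)&=\frac{\sigma_i^2}{\sigma^2}F_0(x)-\lin{V_i\rho(a),\rho(z)}\qquad(1\le i\le n),\\
F(x)&=\sum_{i=1}^nF_i(x)=F_0(x)-\lin{U\rho(a),\rho(z)} .
\end{align*}
Let $F_i^{(k)}$ be $F_i$ with $b_j$, $\chi_j$ and $\vartheta(\norm{y_j-w_j})$ replaced by zero for all $j\ge k$. Finally, define the open sets
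\[
\cS_k:=\left\{x:\ \norm{y_j-w_j}>\tfrac12\text{ and }\norm{z-u_j}>\delta\text{ for all }k\le j\le N\right\}.
\]

\begin{lemma}\label{lem:hard}
There are absolute constants $c_1,C_1,C_2,\varepsilon_0>0$ for which the following hold.
\begin{enumerate}
\item[i)] $F_i=F_i^{(k)}$ on $\cS_k$. The function $F_i^{(k)}$ depends only on stages $1,\dots,k-1$ and on $v_{i,k}$.
\item[ii)] For regular data, $\nabla F$ is $C_2$-Lipschitz, $\nabla F_i$ is $C_2\sigma_i$-Lipschitz for $1\le i\le n$, and $F(0)-\inf F\le C_2N$.
\item[iii)] For regular data, $\norm{\nabla F(x)}\ge\varepsilon_0$ for all $x\in\cS_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Part i).} The replaced terms vanish on $\cS_k$. After the replacement, $t_j=0$ for $j\ge k$ and $a_j=0$ for $j>k$. As $\rho(a)$ is a multiple of $a$, only the first $k$ columns of $V_i$ matter.

{\em Part ii).} The functions $b_k$, $\chi_k$, $\vartheta(\norm{y_k-w_k})$ and $\lin{w_k,\rho(y_k)}$ are $\cO(1)$, and so are their gradients and Hessians. Expand $t_k$ in $F_0$. Apart from $\frac12\sqnorm z$, each term without a factor $\chi_k$ involves at most two consecutive blocks $y_k,y_{k+1}$. So the sum of these terms has Hessian of norm $\cO(1)$. By \eqref{eq:regular}, the $\chi_k$ have disjoint supports, so near any point at most one term with a factor $\chi_k$ is nonzero. Hence $\|\nabla^2F_0\|=\cO(1)$.

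Next, $b_k$ depends only on $y_k$. Along a direction with blocks $\dot y_k$, the first and second derivatives of $(b_1,\dots,b_N)$ therefore have squared norms $\cO(\sum_k\|\dot y_k\|^2)$ and $\cO(\sum_k\|\dot y_k\|^4)$. Both are $\cO(1)$ for a unit direction. It follows that $\rho(a)$ and $\rho(z)$ are $\cO(1)$, together with their first two derivatives. So for any matrix $V$, the Hessian of $\lin{V\rho(a),\rho(z)}$ has norm $\cO(\norm V)$. Both Lipschitz bounds follow from \eqref{eq:regular} and $\sigma_i^2/\sigma^2\le\sigma_i$.

Finally, $F(0)=0$, and $F$ is a sum of nonnegative quadratics and $\cO(N)$ terms of size $\cO(1)$.

{\em Part iii).} We first choose the constants. Since the $\chi_k$ have disjoint supports, we can fix $c_1\le1$ so that, everywhere,
\begin{equation}\label{eq:c1}
\Big\|\nabla_z\,c_1\sum_kt_k\lin{w_k,\rho(y_k)}\Big\|\le\frac{3c_1\norm{\psi'}_\infty}\delta\le\frac\delta4 .
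\end{equation}
Where $\norm{y_k-w_k}\le\frac14$, the terms of $F$ without the factor $C_1$ have total $y_k$-gradient of norm at most an absolute constant $C'$. Put $C_1=C'+1$ and $\varepsilon_0=\min\{c_1,\delta\}/4$. Suppose that $x\in\cS_N$ and $\norm{\nabla F(x)}<\varepsilon_0$.

{\bf STEP 1.} {\em Every $b_k$ is constant near $x$, with value $0$ or $1$.} If $\frac18\le\norm{y_k-w_k}\le\frac14$, then $\norm{\nabla_{y_k}F}\ge C_1-C'=1$, which is excluded.

{\bf STEP 2.} {\em If $b_k=0$, then $t_k\ne1$.} Suppose that $b_k=0$ and $t_k=1$. By Step 1, $r:=\norm{y_k-w_k}>\frac14$ and
\[
\nabla_{y_k}F=c_1\big(y_k-\mathrm D\rho(y_k)^\top w_k\big)+C_1|\vartheta'(r)|\,\frac{y_k-w_k}r .
\]
If $\norm{y_k}\le2$, then $\mathrm D\rho(y_k)=I$. Both terms are then nonnegative multiples of $y_k-w_k$, and the norm is at least $c_1/4$. If $\norm{y_k}>2$, then $\vartheta'(r)=0$ and the norm is at least $c_1$. Both cases are excluded.

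{\bf STEP 3.} Since $b_{k+1}=1$ implies $t_k=1$, Step 2 shows that $b_k=0$ implies $b_{k+1}=0$. Also $b_N=0$, because $x\in\cS_N$. Let $k$ be the first index with $b_k=0$. Then $a$ is the $k$th standard basis vector, so $U\rho(a)=u_k$. From \eqref{eq:c1} and $\norm{\nabla_zF}<\delta/4$ we get
\[
\norm{z-\mathrm D\rho(z)^\top u_k}<\delta/2 .
\]
Thus $\norm z<\frac32+\frac\delta2<2$, so $\mathrm D\rho(z)=I$ and $\norm{z-u_k}<\delta/2$. But then $\chi_k=1$ and $t_k=1$, contradicting Step 2.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
{\bf STEP 1 (reduction to $\sigma^2\ge2$).} Suppose that $\sigma^2<2$. By \eqref{eq:balanced}, all $\sigma_i<1$, so $\sigma_i=L_i/(nL)$. Replace $L$ by $L'=L\sigma/\sqrt2<L$, which only shrinks the class of problems. The new parameters are $\sigma_i'=\sqrt2\sigma_i/\sigma\le1$ and $\sigma'=\sqrt2$. Since $L'\ge L\ln(1+\sigma)/\sqrt2$, the theorem for $L'$ implies the theorem for $L$ with a smaller $c$. From now on we assume $\sigma^2\ge2$.

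{\bf STEP 2 (a random instance).} Put
\[
\tau=\frac{2C_2\sqrt\varepsilon}{L\varepsilon_0},\qquad N=\left\lfloor\frac\Delta{L\tau^2}\right\rfloor,\qquad m'=\left\lfloor\frac d{2N}\right\rfloor,\qquad m=d-Nm'\ge\frac d2,\qquad B_0=\left\lfloor\frac m{17}\ln\sigma^2\right\rfloor .
\]
For small $c$, condition \eqref{eq:balanced} gives $N\ge2$, and so $N-1=\Omega(L\Delta/\varepsilon)$. For large $d$ we have $B_0=\Omega(d\ln(1+\sigma))$. Hence $B\le(N-1)B_0$ if $c$ is small enough. By adding idle rounds, we may assume equality.

With the functions of Section~\ref{sec:hard}, define
\[
f_i(x)=\frac{nL\tau^2}{C_2}F_i(x/\tau),\qquad\text{so that}\qquad f(x)=\frac{L\tau^2}{C_2}F(x/\tau).
\]
For regular data, Lemma~\ref{lem:hard} shows that $\nabla f$ is $L$-Lipschitz, that $\nabla f_i$ is Lipschitz with constant $nL\sigma_i\le L_i$, and that $f(0)-\finf\le\Delta$. It also shows that $\sqnorm{\nabla f(x)}\ge4\varepsilon$ whenever $x/\tau\in\cS_N$. We rescale all queries and the output by $1/\tau$, and regard the protocol as acting on the $F_i$.

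Draw the stages independently. In stage $k$, let $w_k$ be uniform on the unit sphere, and independently let $\sqrt m\,(v_{1,k},\dots,v_{n,k})$ have the law \eqref{eq:P}. Let $d\to\infty$ with $n$ and $N$ fixed. By the law of large numbers, $V_i^\top V_i$ tends in probability to a multiple of the identity with factor at most $\sigma_i^2$. Likewise, $U^\top U$ tends to a multiple of the identity with factor in $[2/3,1)$. So the data is regular with probability tending to one.

{\bf STEP 3 (a truncated run).} Split the rounds into phases $k=2,\dots,N$ of $B_0$ rounds each, and count the output as one more query in phase $N$. In the {\em truncated run}, the initial gradients are $\nabla F_i^{(1)}(0)$, and the queries of node $i$ in phase $k$ are answered using $F_i^{(k)}$. If necessary, we extend the protocol arbitrarily, within its query budget, to answers that fit no single function. Call a query in phase $k$ {\em lucky} if it lies outside $\cS_k$.

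Fix $k$, and condition on the seed and on stages $1,\dots,k-1$. By Lemma~\ref{lem:hard}~i), this fixes the truncated run before phase $k$. Phase $k$ is then a deterministic $B_0$-round protocol in which node $i$ holds only $v_{i,k}$. Consider the query $(z,y_1,\dots,y_N)$ with a given serial number made by a given node $i_0$ in this phase, taken to be $0$ if there is none. It is a function of the transcript of the phase and of $v_{i_0,k}$. The same is true of the output when $k=N$. There are three ways for the query to be lucky.
\begin{itemize}
\item $\norm{z-u_k}\le\delta$. This has probability at most $e^{-m}$ by Lemma~\ref{lem:onesum}.
\item $\norm{z-u_j}\le\delta$ for some $j>k$. The query is independent of $u_j$. Lemma~\ref{lem:onesum} with no rounds bounds the probability by $e^{-m}$ for each $j$.
\item $\norm{y_j-w_j}\le\frac12$ for some $j\ge k$. This forces $y_j\ne0$ and $\lin{w_j,y_j/\norm{y_j}}\ge\sqrt3/2$. The query is independent of $w_j$, and for a unit vector $v$ the cap $\{w:\lin{w,v}\ge t\}$ has measure at most $e^{-m't^2/2}$ \citep{Ball}. So the probability is at most $e^{-3m'/8}$ for each $j$.
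\end{itemize}
By a union bound, the truncated run contains a lucky query with probability at most
\[
\big(nNe^{\sqrt d}+1\big)\cdot2Ne^{-3m'/8}.
\]
This tends to zero as $d\to\infty$, uniformly over protocols.

{\bf COMBINING THE STEPS.} For large $d$, with probability at least $1/2$ the data is regular and the truncated run has no lucky query. Consider this event. Regularity gives $0\in\cS_1$. By Lemma~\ref{lem:hard}~i) and induction on the queries, the true run receives the same answers as the truncated run. Its output therefore lies in $\cS_N$.

By averaging, there is fixed regular data for which the output lies in $\cS_N$ with probability at least $1/2$ over the seed. For this instance, $\E\sqnorm{\nabla f(\hat x)}\ge2\varepsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor:optimal}}

\begin{proof}
{\em Part i).} Split the coordinates into $p=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ blocks of size at most $8\alpha d+1$. For each block, fix a $\frac14$-net of its unit sphere with at most $9^{8\alpha d+1}$ points. Put $\cC(0)=0$. For $v\ne0$, let $y$ be the block of $v$ with the largest norm, and let $w$ be a net point nearest to $y/\norm y$, with ties broken in a fixed way. Let $j$ be the integer with $t:=2^j/\norm y\in(\frac14,\frac12]$. Define $\cC(v)=2^jw$, extended by zero outside the block.

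We have $\lin{w,y}\ge\frac{31}{32}\norm y$ and $\sqnorm y\ge\sqnorm v/p\ge4\alpha\sqnorm v$. Therefore
\[
\sqnorm{v-\cC(v)}\le\sqnorm v-t\left(\tfrac{31}{16}-t\right)\sqnorm y\le\sqnorm v-\tfrac14\sqnorm y\le(1-\alpha)\sqnorm v,
\]
so $\cC\in\bB(\alpha)$. If $v=0$ or $|\log_2\norm v|\le2^{\alpha d}$, then for large $d$ the vector $\cC(v)$ can be encoded in $\lfloor30\alpha d\rfloor$ bits, by listing the block, the net point and $j$. A $T$-round method is thus a $B$-bit protocol with $B\le30\alpha dT$, and Theorem~\ref{thm:lower} gives the claim.

{\em Part ii).} The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take the compressor above with $\alpha=\min\{\frac14,\ln(1+\sigma)\}$. Run Algorithm~\ref{alg:ModEF} with $g_i^0=\nabla f_i(0)$, $R_0=0$ and $K=\lceil6L\Delta/\varepsilon\rceil$. Then \eqref{eq:mainK} gives $\E\sqnorm{\nabla f(\hat x)}\le\varepsilon$, and each node makes at most $K$ queries.

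The operator $\cM_R$ is applied only to unit vectors. Since $\cC$ is deterministic and contractive, and $\norm{\cC(v)}\le\norm v/2$, every input of $\cC$ has norm in $[2^{-R},1]$. The values of $R$ do not depend on $d$, so for large $d$ every message fits in $30\alpha d$ bits. Finally, $\alpha\Lambda\le2\ln(1+\sigma)$. Each node therefore sends at most
\[
30\alpha d\cdot C_0(K-1)\Lambda=\cO\left(d\ln(1+\sigma)\frac{L\Delta}\varepsilon\right)
\]
bits.
\end{proof}

\end{document}
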